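\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logit}{logit}

\title{How many published summaries does a case-control study need? Minimax design of external information for the non-parametric logistic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Case-control data determine a non-parametric logistic model only up to its intercept, which can be recovered from population means of covariate functions. We ask which $k$ means should be published before the study is seen, and how much is lost by publishing only these. No fixed finite list identifies every non-degenerate model. Three randomly drawn summaries do, and they estimate the case proportion with mean squared error $O(1/n)$. With one or two summaries the minimax orders are $n^{-1/2}$ and $n^{-1}\log n$. More generally, we determine the minimax risk over all random designs, up to constants, jointly in $n$, $k$ and the signal strength $\delta$. For $\beta$-smooth log-odds in $p$ dimensions and $k\geqslant3$, the risk under a fully known covariate distribution is multiplied by $1+\min(\delta^{-p/\beta},n)/k$, until it saturates at a constant. When $\delta$ is unknown, a Kraft-type inequality characterizes the risks that one list can attain.
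\end{abstract}

\noindent{\em MSC:} 62C20 \ 62D05 \ 62G08\\
{\em Some key words}: Case-control sampling; Data integration; Minimax lower bound; Random projection; Weak identification.

\section{Introduction}

Case-control sampling is the usual remedy when one category of a binary response is scarce. Let $Y\in\{0,1\}$ be the response and $X$ a $p$-dimensional covariate vector, and consider the model
\begin{equation}\label{model}
\mathsf P(Y=1\mid X)=\psi(g(X)),\qquad \psi(x)=e^x/(1+e^x).
\end{equation}
Separate samples of cases and controls determine $g$ only up to an additive constant. They do not identify the case proportion $P_1=\mathsf P(Y=1)$ \cite{PP}.

Several authors recover the missing constant from outside data. An unlabeled covariate sample is used in \cite{Quan} for linear $g$ and in \cite{Wang} for non-parametric $g$. In \cite{SLZY} a population mean replaces that sample in the linear model. Shi, Zheng and Yu \cite{SZY}, whose paper is our starting point, carried this over to non-parametric $g$ fitted by a deep network. They obtain $P_1$ from $\mu=\E h(X)$ for one known function $h$, and conclude that individual external records can be dispensed with. Their theory takes $h$ as given. It assumes that $h$ has different means among cases and controls, which they expect whenever $g$ is non-degenerate.

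Someone, however, has to choose $h$. A census office publishes its table once, without knowing which disease will be studied. Which $k$ means should it publish, and how much does a later study lose by having these in place of the covariate distribution?

The closest work treats either given summaries or individual records. In the label shift literature, \cite{Vaz} proves the $1/n$ rate for ratio estimators under a fixed separation and selects $h$ using the labeled sample, and \cite{Maity} gives minimax classification rates. The papers \cite{GP,GJPS} study the corresponding testing problems under weak separation, with individual records. Types of aggregate data are compared in \cite{HQH}. Random test functions are an old device for avoiding blind directions \cite{Bierens,LJW}, and random feature means are the basis of compressive learning \cite{GBKT}. In distributed testing, \cite{SVZ} found the optimal rates for $b$-bit messages with a shared random rotation. We borrow random projection from this literature. Its lower bounds do not apply here, since an exact population mean carries unlimited bits and the analyst also holds data on the two components of the population.

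We solve the design problem up to constants. Let $\delta$ be the size of the variation of $g$, let $\beta$ be its smoothness, and put $d=\delta^{-p/\beta}$. A fixed list is useless in the worst case until its length is of order $d$. The best random list of length $k\geqslant3$ costs a factor $1+\min(d,n)/k$ in mean squared error, and lists of length one and two have slower rates. We also find what one list can achieve for all $\delta$ at once. The main work is in the lower bounds, which hold for every distribution of the summary functions and lose no logarithmic factor. We know of no earlier minimax result over the choice of summaries in this model.

Section \ref{method} describes the designs and the estimators. Section \ref{results} states the results, and Section \ref{conclu} discusses their scope. The proofs are in the Appendix.

\section{Method}\label{method}

\subsection{Model specification and identifiability}

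Let $X$ have density $f$ on $\mathcal X=[0,1]^p$, and let $f_y$ be its density given $Y=y$. We observe $n_1$ independent cases from $f_1$ and $n_0$ independent controls from $f_0$, with $n=n_0+n_1$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal X)$, and $|\cdot|$ for the Euclidean norm. By (\ref{model}),
\begin{equation}\label{Delta}
f=f_0+P_1\Delta,\qquad \Delta:=f_1-f_0=\frac{f\{\psi(g)-P_1\}}{P_1(1-P_1)},\qquad g=\log\frac{f_1}{f_0}+\logit P_1.
\end{equation}
Hence the mean of $h=(h_1,\ldots,h_k)^\top$ identifies $P_1$ and $g$ whenever some $\langle h_i,\Delta\rangle$ is non-zero.

\subsection{Design of the summaries}

A \emph{design} is a probability distribution for $h\in L^2(\mathcal X)^k$. It may depend on $n$ and on the parameter class, but not on $(f,g)$ or the data. The publisher draws $h$ and releases $h$ and $\mu=\int hf$. A \emph{fixed} design is a point mass. Risks are averaged over the data and the draw of $h$.

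For known $\delta$ we use the following design. Partition $\mathcal X$ into $m\asymp d$ equal cubes whose side is the largest power of $2$ not exceeding $c_3\delta^{1/\beta}$, where $c_3$ is a small constant. Let $e(x)\in\mathbb R^m$ list their indicators, normalized in $L^2$, and let $\Pi_\delta$ be the projection onto their span. The \emph{Gaussian histogram design} is $h=Ge$, where $G$ is a $k\times m$ matrix of independent standard normal variables.

\subsection{Model estimation}

The first step estimates $P_1$. Let $u=(u_1,\ldots,u_r)^\top$ be orthonormal functions and let $\tilde\nu$ be an external value for $\nu=\E u(X)$. Split the cases and the controls into halves, and let $\hat\nu_y$ and $\hat\nu_y'$ be the averages of $u$ over the two halves of class $y$. Put
\begin{equation}\label{est}
\hat P_1=\frac{(\hat\nu_1'-\hat\nu_0')^\top(\tilde\nu-\hat\nu_0)}{(\hat\nu_1'-\hat\nu_0')^\top(\hat\nu_1-\hat\nu_0)},
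\end{equation}
truncated to $[0,1]$, with $\hat P_1=0$ if the denominator vanishes. This has the form of a split-sample instrumental variable estimator \cite{AK}; see also the statistics of \cite{GP,GJPS}.

In the \emph{direct} version, $u$ is an orthonormal basis of the span of $h$, and $\tilde\nu=\nu$ is computed from $\mu$. For $k=1$ this is the estimator of \cite{SZY} on half of the data. When $d>n$ we use the histogram design with the \emph{back-projected} version, $u=e$ and $\tilde\nu=G^\top\mu/k$, which is the inner product sketch of \cite{AMS}.

The second step estimates $\eta=f_1/(f_0+f_1)$ from the case-control sample and returns $\hat g=\logit\hat\eta+\logit\hat P_1$. Both arguments are truncated to their possible ranges.

\section{Theoretical results}\label{results}

Let $\mathcal W_B^\beta$ be the set of functions on $\mathcal X$ whose weak derivatives of orders $0,\ldots,\beta$ are bounded by $B$. We make four assumptions.

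\begin{assumption}\label{a1} $c_1^{-1}\leqslant f\leqslant c_1$ for a constant $c_1>1$.\end{assumption}
\begin{assumption}\label{a2} $g\in\mathcal W_B^\beta$ for some $\beta\in\mathbb N^+$ and $B>1$.\end{assumption}
\begin{assumption}\label{a3} $\|g-\int g\|\geqslant\delta$.\end{assumption}
\begin{assumption}\label{a4} $\min(n_0,n_1)\geqslant\max(2,n/c_2)$ for a constant $c_2$.\end{assumption}

\noindent Assumption \ref{a1} imposes no smoothness on $f$. Assumption \ref{a2} is the smoothness condition of \cite{SZY}. Assumption \ref{a3} quantifies non-degeneracy without reference to any summary. Assumption \ref{a4} is in force throughout, but only the upper bounds use it.

Let $\Theta(\delta)$ be the set of $(f,g)$ satisfying Assumptions \ref{a1}--\ref{a3}. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $(p,\beta,B,c_1,c_2)$. We take $0<\delta\leqslant\delta_0$, where $\delta_0<1$ is such a constant. Define
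\[
R_k=\inf_{\text{design}}\ \inf_{\hat P_1}\ \sup_{(f,g)\in\Theta(\delta)}\E(\hat P_1-P_1)^2 .
\]
Let $R_k^{\rm fix}$ be the same quantity for fixed designs. Let $R_\infty$ be the minimax risk when the analyst is given $f$ itself; no amount of unlabeled data can improve on it. Put
\[
d=\delta^{-p/\beta},\qquad \rho=\frac1{n\delta^2}\Big(1+\frac d{n\delta^2}\Big).
\]
We first record the benchmark and the behavior of fixed lists.

\begin{thm}\label{thm1}
i) $R_\infty\asymp\min(1,\rho)$. ii) If $k\geqslant Cd$, then $R_k^{\rm fix}\asymp\min(1,\rho)$. iii) If $k\leqslant cd$, then for every fixed $h$ there are two members of $\Theta(\delta)$ with the same $f_0$, $f_1$ and $\mu$ whose case proportions differ by at least $c$.
\end{thm}

\noindent Part i) is an estimation counterpart of the testing bounds in \cite{GP,GJPS}, and we include it for comparison. Part iii) shows that non-degeneracy of $g$ does not imply the identifying assumption of \cite{SZY}, for any finite list.

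Our main result concerns random lists. Set $\Phi_k(x)=1$ for $x\geqslant1$, and for $0<x<1$ set
\[
\Phi_1(x)=\sqrt x,\qquad \Phi_2(x)=x\log(e/x),\qquad \Phi_k(x)=x\quad(k\geqslant3).
\]

\begin{thm}\label{thm2}
For all $n$, all $k\geqslant1$ and all $\delta\leqslant\delta_0$,
\[
R_k\asymp\Phi_k\left(\rho\Big\{1+\frac{\min(d,n)}{k}\Big\}\right).
\]
The Gaussian histogram design attains this order, with the direct estimator if $d\leqslant n$ and the back-projected estimator if $d>n$.
\end{thm}

\noindent For fixed $\delta$ the risk is of order $n^{-1/2}$, $n^{-1}\log n$ and $n^{-1}$ for $k=1$, $k=2$ and $k\geqslant3$. The threshold at three recalls the existence of moments of instrumental variable estimators \cite{Kinal}. Here it applies to every estimator and every design.

For bounded $k$, consistency holds exactly when $\delta\gg n^{-\beta/(2\beta+p)}$. With $f$ known it holds exactly when $\delta\gg n^{-2\beta/(4\beta+p)}$. When $\rho\to0$ and $k\geqslant3$, the benchmark order is reached exactly when $k\gtrsim\min(d,n)$. If $p>4\beta$, then $\rho\to0$ is compatible with $d\gg n$. In that regime $n$ random summaries are as good as knowing $f$, while $n$ fixed summaries do not identify the model.

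A publisher will not know $\delta$. Let $\delta_\ell=2^{-\ell\beta}\delta_0$ and $d_\ell=\delta_\ell^{-p/\beta}$ for $\ell\geqslant0$. For a fixed $k$ and a sequence of designs and estimators, define the risk profile
\[
V_\ell=\limsup_{n\to\infty}\ n\delta_\ell^2\sup_{\Theta(\delta_\ell)}\E(\hat P_1-P_1)^2 .
\]

\begin{thm}\label{thm3}
i) Let $h_1,h_2,h_3$ be independent centered Gaussian elements of $L^2(\mathcal X)$ with an injective covariance operator $\Gamma$. Under Assumption \ref{a1}, for every non-constant $g$ with $|g|\leqslant B$, the direct estimator satisfies
\[
\E(\hat P_1-P_1)^2\leqslant\frac{C\tr\Gamma}{n\langle\Delta,\Gamma\Delta\rangle}<\infty.
\]
ii) Every risk profile satisfies $V_\ell\geqslant c$ for all $\ell$, and
\[
\sum_{\ell\geqslant0}\frac{d_\ell}{V_\ell}\leqslant Ck .
\]
iii) Conversely, let $k\geqslant3$, $1\leqslant V_\ell^*<\infty$ and $\sum_\ell d_\ell/V_\ell^*\leqslant k$. Then one Gaussian design, not depending on $n$, gives $V_\ell\leqslant CV^*_\ell$ for all $\ell$.
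\end{thm}

\noindent By i), the population averages of three independent Brownian sheets serve every non-degenerate study at the parametric rate. In ii), $d_\ell/V_\ell$ acts as the number of summaries spent on level $\ell$. The profile $1+d_\ell/k$ from Theorem \ref{thm2} is therefore unattainable for all $\ell$ at once. So is $1+(\ell+1)d_\ell/k$, whereas $1+(\ell+1)^2d_\ell/k$ is attainable.

All the upper bounds remain true when $\mu$ is replaced by an average over an independent external sample of size $n_e\geqslant\max(n,d)$. In Theorem \ref{thm3}, $n_e\geqslant n$ is enough. We next turn to $g$ itself.

\begin{cor}\label{cor1}
We have
\[
\inf_{\rm design}\ \inf_{\hat g}\ \sup_{\Theta(\delta)}\E\|\hat g-g\|^2\asymp n^{-2\beta/(2\beta+p)}+R_k .
\]
\end{cor}

\noindent For fixed $\delta$, two random summaries thus always give the classical rate of \cite{Stone} in mean integrated squared error. One summary gives it exactly when $\beta\leqslant p/2$.

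Deep networks are used in \cite{SZY} to ease the curse of dimensionality. The last result shows that even a single-index structure does not remove the curse from the factor $d/k$.

\begin{cor}\label{cor2}
Let $3\leqslant k\leqslant d$ and $n\geqslant\max(d^2,d/\delta^2)$. Restrict $\Theta(\delta)$ to those $g$ that depend on $x$ through one unknown linear form. The minimax risk for $P_1$ is still of order $\delta^{-p/\beta}/(kn\delta^2)$.
\end{cor}

\section{Concluding remarks}\label{conclu}

Published means can replace external records in the non-parametric case-control model, but a short list has to be random. Three summaries suffice for the parametric rate. Under weak signals, matching a known covariate distribution takes of order $\min(\delta^{-p/\beta},n)$ of them.

The results have limits. The constants depend on $B$, so we do not cover a case proportion that tends to zero. The lower bounds concern population means, and hence also noisy releases whose law depends only on $(h,\mu)$. They do not cover exact sample averages of arbitrary functions, because the digits of one such average can encode a whole histogram. Non-linear summaries and numerical performance are left for future work.

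\appendix
\section{Appendix}

\subsection{Lemmas for the upper bounds}

Under Assumption \ref{a1} and $|g|\leqslant B$, the quantities $P_1$, $1-P_1$, $f_0$ and $f_1$ lie between positive constants. Each $\Phi_k$ is non-decreasing and concave, with $\Phi_k(x)\geqslant\min(1,x)$. Thus a constant factor in its argument changes it by at most a constant factor.

\begin{lem}\label{hist}
If $c_3$ is small enough, then $\|\Pi_\delta\Delta\|\geqslant c\delta$ on $\Theta(\delta)$.
\end{lem}

\begin{proof}
Let $u=g-\logit P_1$. Then $\|u\|\geqslant\delta$ and $\|u\|_{H^\beta}\leqslant C$. By (\ref{Delta}), $\Delta$ equals $u$ times a function lying between positive constants. The interpolation inequality $\|u\|_{H^1}\leqslant C\|u\|^{1-1/\beta}\|u\|_{H^\beta}^{1/\beta}$ \cite[Theorem 5.2]{AF} gives $\|\nabla u\|\leqslant C\delta^{-1/\beta}\|u\|$. Poincar\'e's inequality on each cube then gives $\|u-\Pi_\delta u\|\leqslant Cc_3\|u\|$. Hence
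\[
\|\Pi_\delta\Delta\|\,\|u\|\geqslant\langle\Delta,u\rangle-\langle\Delta,u-\Pi_\delta u\rangle\geqslant(c-Cc_3)\|u\|^2. \qedhere
\]
\end{proof}

\begin{lem}\label{ratio}
In (\ref{est}), let $u$ be fixed and $S=\sum_{i\leqslant r}\langle u_i,\Delta\rangle^2$. Suppose that $\tilde\nu$ is independent of the case-control sample and $\E\{z^\top(\tilde\nu-\nu)\}^2\leqslant\sigma^2|z|^2$ for all $z$. Then
\[
\E(\hat P_1-P_1)^2\leqslant C\min\Big\{1,\Big(\frac1n+\sigma^2\Big)\Big(\frac1S+\frac r{nS^2}\Big)\Big\}.
\]
\end{lem}

\begin{proof}
Since $f_y\leqslant C$, each half-sample average has covariance at most $CI/n$. The denominator $A$ in (\ref{est}) therefore has mean $S$ and variance at most $C(S/n+r/n^2)$. The numerator minus $P_1A$ equals
\[
(\hat\nu_1'-\hat\nu_0')^\top\{\tilde\nu-P_1\hat\nu_1-(1-P_1)\hat\nu_0\}.
\]
The two factors are independent, so its second moment is at most $C(S+r/n)(1/n+\sigma^2)$. On $\{A\geqslant S/2\}$ divide this by $S^2/4$. On the complement use Chebyshev's inequality and $|\hat P_1-P_1|\leqslant1$.
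\end{proof}

For the direct version we apply the lemma conditionally on $h$, with $\sigma=0$. For the back-projected version, $z^\top G^\top G\nu/k$ has mean $z^\top\nu$ and variance at most $2|z|^2|\nu|^2/k$, so $\sigma^2=2c_1/k$ is valid. An external sample adds $c_1/n_e$ to $\sigma^2$. In the back-projected version it also replaces $|\nu|^2$ by at most $c_1+m/n_e$. This justifies the remark after Theorem \ref{thm3}.

\begin{lem}\label{gauss}
Let $h_1,\ldots,h_k$, $k\geqslant3$, be independent centered Gaussian elements with covariance $\Gamma$, and let $s^2=\langle\Delta,\Gamma\Delta\rangle>0$. The squared norm $S$ of the projection of $\Delta$ onto their span satisfies
\[
\E S^{-1}\leqslant s^{-2}\{\|\Gamma\|_{\rm op}+\tr\Gamma/(k-2)\},\qquad \E S^{-5/4}\leqslant C_{k,\Gamma}\,s^{-5/2}.
\]
\end{lem}

\begin{proof}
Put $y_i=\langle h_i,\Delta\rangle$ and $u=\sum y_ih_i$. Since $\langle u,\Delta\rangle=|y|^2$, we have $S^{-1}\leqslant\|u\|^2/|y|^4$. Write $h_i=y_i\Gamma\Delta/s^2+h_i'$. The $h_i'$ are centered and independent of each other and of $y$, and $\E\|h_i'\|^2\leqslant\tr\Gamma$. Thus
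\[
\E(\|u\|^2\mid y)\leqslant|y|^4\|\Gamma\Delta\|^2/s^4+|y|^2\tr\Gamma .
\]
The first claim follows from $\|\Gamma\Delta\|^2\leqslant\|\Gamma\|_{\rm op}s^2$ and $|y|^2/s^2\sim\chi_k^2$. For the second, use $S^{-1}\leqslant\sum\|h_i\|^2/|y|^2$ and H\"older's inequality. All moments of $\|h_i\|$ are finite, and $\E(\chi_k^2)^{-q}<\infty$ for $q<3/2$.
\end{proof}

\subsection{Lemmas for the lower bounds}

We write $H^2=\int(\sqrt{p_1}-\sqrt{p_2})^2$ for the squared Hellinger distance. It is subadditive over products, and total variation is at most $H$. We use Le Cam's bound: if two priors give a scalar target two values at distance $s$, and the data laws are within $1/2$ in total variation, then the average of the two Bayes risks of any estimator is at least $s^2/8$.

Take an orthonormal basis of compactly supported $C^\beta$ tensor wavelets \cite{Daub}. Let $W$ be a multiple of one wavelet supported in $(0,1)^p$, with $\|W\|_\infty=1$. For $\ell\geqslant0$ put
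\[
W_{\ell a}(x)=W(2^{\ell+2}x-a),\qquad a\in\{0,\ldots,2^{\ell+2}-1\}^p .
\]
Level $\ell$ has $D_\ell=2^{(\ell+2)p}$ functions, supported in distinct cubes $Q_a$ of volume $1/D_\ell$. They integrate to zero and are orthogonal within and across levels.

For a small constant $\epsilon>0$, let $\tau_\ell=\epsilon2^{-\ell\beta}$ and $\delta_0=\epsilon\|W\|/2$. Given $\delta$, take the largest $\ell$ with $\delta_\ell\geqslant\delta$ and drop that index. Then $\tau\asymp\delta$ and $D\asymp d$.

Call $v$ \emph{admissible} if $\int v=0$, $\|v\|\geqslant\delta$ and $v\in\mathcal W^\beta_{C_0\epsilon}$. Here $C_0$ is a sufficiently large constant, chosen before $\epsilon$. In particular,
\[
v_\xi=\tau\sum_a\xi_aW_a,\qquad \xi\in[-1,1]^D,
\]
is admissible when $|\xi|^2\geqslant D/4$. For $|t|\leqslant\epsilon$ define
\[
g_{t,v}=\log\frac{1+t}{1-t}+\log\frac{1+v}{1-v},\qquad
g^*_{t,v}=\log\frac{1+t}{1-t}+\log\frac{1+(1-t)v}{1-(1+t)v}.
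\]
Near the origin, both expressions are smooth in $(t,v)$, are $O(|t|+|v|)$, and have $v$-derivative at least one. So for small $\epsilon$ they satisfy Assumptions \ref{a2} and \ref{a3} whenever $v$ is admissible.

\begin{lem}\label{known}
$R_\infty\geqslant c\min(1,\rho)$. In particular $R_k\geqslant R_\infty\geqslant c/n$.
\end{lem}

\begin{proof}
The parameter $(f,g)=(1,g^*_{t,v})$ has
\[
P_1=(1+t)/2,\qquad f_1=1+(1-t)v,\qquad f_0=1-(1+t)v.
\]
For fixed $v$, the samples under $t$ and $-t$ satisfy $H^2\leqslant Cnt^2\|v\|^2$. Le Cam's bound gives $R_\infty\geqslant c\min\{1,1/(n\delta^2)\}\geqslant c/n$. This proves the lemma when $n\delta^2\geqslant d$.

Now let $n\delta^2<d$, and take $v=v_\xi$ with independent uniform signs $\xi_a$. Replace the samples by Poisson processes of intensities $Nf_1$ and $Nf_0$, where $N=2n$. These contain the required samples with probability $1-O(1/n)$. Under the prior, different cubes are independent.

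In one cube, take as reference two homogeneous processes of rate $N$. For $\xi_a=\sigma$ the likelihood ratio is
\[
L_{t,\sigma}=\prod_{\rm cases}\{1+\sigma(1-t)\tau W_a\}\prod_{\rm controls}\{1-\sigma(1+t)\tau W_a\}.
\]
Let $M$ be the number of points in the cube and $\lambda=(1-4\tau^2)^{-1/2}$. The mixture $L_t=(L_{t,1}+L_{t,-1})/2$ is at least $(L_{t,1}L_{t,-1})^{1/2}\geqslant\lambda^{-M}$. Put $s=2\lambda N\tau^2\|W\|^2/D$, so that $s\leqslant C$. The Poisson product formula gives
\[
\E\,\lambda^ML_{t,\sigma}L_{t',\sigma'}=\exp\{2N(\lambda-1)/D+\sigma\sigma's(1+tt')\}.
\]
The squared Hellinger distance in this cube is thus at most
\[
\E\,\lambda^M(L_t-L_{-t})^2=4e^{2N(\lambda-1)/D}\sinh(s)\sinh(st^2)\leqslant Cs^2t^2.
\]
Summing over cubes gives $H^2\leqslant Ct^2n^2\delta^4/d$. Hence $R_\infty+1/n\geqslant c\min\{1,d/(n^2\delta^4)\}$. The term $1/n$ is absorbed because $R_\infty\geqslant c/n$.
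\end{proof}

\noindent{\it An auxiliary experiment.} For random designs the prior may not depend on $h$, so $v$ cannot be hidden in the kernel of the summaries. We mask it by perturbing the covariate density at random. The perturbation is nearly closed under multiplication by $v$, which keeps the summaries affine in the noise.

Let $\{\phi_a\}$ be a finite orthonormal system of bounded functions with zero integrals, spanning a space $E$. Put
\[
J=n+\Big\|\sum_a|\phi_a|\Big\|_\infty^2,\qquad\omega=\epsilon J^{-1/2}.
\]
Let $v=\sum v_a\phi_a$ be admissible, with $\|v\|_\infty\leqslant\tau$. Suppose that $v\phi_a=\zeta_a\kappa\phi_a$ for a function $|\kappa|\leqslant1/2$ and numbers $|\zeta_a|\leqslant2\tau$. The choice $\kappa=v/(2\tau)$, $\zeta_a=2\tau$ is always possible. Fix $L$ with $2^{-L}\leqslant\epsilon/n^2$. For arrays $y=(y_{aj})$, $0\leqslant j<L$, define
\[
Ty=\sum_{a,j}y_{aj}\phi_a\kappa^j,\qquad (Zy)_{a0}=0,\qquad (Zy)_{aj}=\zeta_ay_{a,j-1}\quad(j\geqslant1).
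\]
Then $\|Ty\|\leqslant2|y|$ and $\|Z\|_{\rm op}\leqslant2\tau$. Let $b_{a0}=v_a$ and $b_{aj}=0$ for $j\geqslant1$, so that $Tb=v$.

Fix an even density $\pi$ with $\sqrt\pi\in C_c^\infty(-1,1)$. Let the coordinates of $w/\omega$ be independent with density $\pi$, and put
\[
q=1+Tw,\qquad\theta=w+t(Zw+b),\qquad\tilde f=1+T\theta .
\]
We have $|q-1|\leqslant2\epsilon$ and
\begin{equation}\label{closed}
|\tilde f-q(1+tv)|=\Big|tv\sum_aw_{a,L-1}\phi_a\kappa^{L-1}\Big|\leqslant2^{-L}.
\end{equation}
For small $\epsilon$, the pair $(f,g)=(\tilde f/\int\tilde f,\ g_{t,v})$ therefore belongs to $\Theta(\delta)$.

Let $K$ be the orthogonal projection onto the span of $T^*1,T^*h_1,\ldots,T^*h_k$, which has rank at most $k+1$. In the auxiliary experiment one observes $h$ and three further objects:
\begin{itemize}
\item a Poisson process $\cN$ of intensity $Nq$, where now $N=16n$;
\item independent labels $\mathbf Y$, a point $x$ being labeled $1$ with probability $\{1+v(x)\}/2$;
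\item the vector $U=K\theta$.
\end{itemize}

This experiment simulates the real one. The vector $U$ determines $\int\tilde f$ and $\int h\tilde f$, and hence $\mu$. Since $\psi(g_{t,v})=(1+t)(1+v)/\{2(1+tv)\}$, the bound (\ref{closed}) shows that $f_1$ and $f_0$ are within $C2^{-L}$ of the normalizations of $q(1+v)$ and $q(1-v)$. With probability $1-O(1/n)$ there are at least $n$ points of each label. Subsampling them reproduces the case-control sample within $C/n$ in total variation.

The same formulas give $|P_1-(1+t)/2|\leqslant C|\int qv|+C2^{-L}$. Moreover, $\E(\int qv)^2\leqslant\omega^2|T^*v|^2\leqslant C/n$. Consequently, if $\hat P_1\in[0,1]$ has risk at most $R$ at all these parameters, then $\hat t=2\hat P_1-1$ satisfies
\begin{equation}\label{reduce}
\E(\hat t-t)^2\leqslant8R+C/n
\end{equation}
in the auxiliary experiment, the expectation including $w$. The simulation uses $v$ only through $\kappa$.

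The next lemma bounds the information in a projection by moving $w$ only in directions that the projection sees. Its constants do not depend on the dimension of $w$.

\begin{lem}\label{flow}
Fix $K$, and let $U_r=K(A_rw+b_r)$, where $A_r$ and $b_r$ are affine in $r\in[r_0,r_1]$ with derivatives $\dot A$ and $\dot b$. Suppose that $\|A_r-I\|_{\rm op}\leqslant1/2$. Let $H_\cN$ be the Hellinger distance between the conditional laws of $U_{r_0}$ and $U_{r_1}$ given $\cN$, and put $\cI=J|K\dot b|^2+\|K\dot A\|_F^2$. Then, for every measurable $Q\subset\mathcal X$,
\[
\E H_\cN^2\leqslant C(r_1-r_0)^2\cI,\qquad
\E\{\cN(Q)H_\cN^2\}\leqslant C(r_1-r_0)^2\,n\{{\rm vol}(Q)+1/J\}\,\cI .
\]
\end{lem}

\begin{proof}
Given $\cN$, the density $\varrho$ of $w$ is proportional to
\[
\prod_i\pi(w_i/\omega)\prod_{x\in\cN}q(x)\,e^{-N\int q},
\]
where $i$ runs over the coordinates. Thus $\sqrt\varrho\in C_c^\infty$. Consider the affine vector field
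\[
\cV_r(w)=-A_r^{-1}K(\dot Aw+\dot b)=:Mw+z,\qquad \|M\|_F\leqslant2\|K\dot A\|_F,\quad|z|\leqslant2|K\dot b|.
\]
Let $F_r$ be its flow, with $F_{r_0}$ the identity. Differentiation shows that $U_r\circ F_r=U_{r_0}$. Therefore $H_\cN$ is at most the Hellinger distance between the conditional laws of $w$ and $F_{r_1}^{-1}w$.

The map $S_ru=(u\circ F_r)(\det\nabla F_r)^{1/2}$ is an isometry of $L^2$, and $S_r\sqrt\varrho$ is the root density of $F_r^{-1}w$. Liouville's formula gives
\[
\partial_rS_r\sqrt\varrho=\tfrac12S_r(\Sigma_r\sqrt\varrho),\qquad\Sigma_r={\rm div}\,\cV_r+\cV_r^\top\nabla\log\varrho .
\]
Integrating in $r$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{path}
H_\cN^2\leqslant\frac{r_1-r_0}4\int_{r_0}^{r_1}\E(\Sigma_r^2\mid\cN)\,dr .
\end{equation}

Write $\bar w=w/\omega$ and $s=\pi'/\pi$. Then $\Sigma_r=\Sigma'+\Sigma''$, where
\[
\Sigma'=\sum_{i,j}M_{ij}\{\bar w_js(\bar w_i)+1_{i=j}\}+\omega^{-1}\sum_iz_is(\bar w_i),\qquad
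\Sigma''=\int\frac{T\cV_r(w)}q\,(d\cN-Nq\,dx).
\]
We have $\E\bar w_i=\E s(\bar w_i)=0$, $\E\bar w_is(\bar w_i)=-1$ and $\E s(\bar w_i)^2<\infty$. The terms of the double sum are thus centered, and they are uncorrelated unless they have the same set $\{i,j\}$. Hence
\[
\E\Sigma'^2\leqslant C(\|M\|_F^2+\omega^{-2}|z|^2)\leqslant C\cI .
\]
Since $\Sigma'$ depends only on $w$, also $\E\{\cN(Q)\Sigma'^2\}\leqslant Cn\,{\rm vol}(Q)\cI$.

The formulas for the second and third cumulants of a Poisson process give
\begin{align*}
\E(\Sigma''^2\mid w)&=N\int(T\cV_r)^2/q\leqslant Cn|\cV_r(w)|^2,\\
\E\{\cN(Q)\Sigma''^2\mid w\}&=N\int_Qq\cdot\E(\Sigma''^2\mid w)+N\int_Q(T\cV_r)^2/q\leqslant C\{n\,{\rm vol}(Q)+1\}\,n|\cV_r(w)|^2 .
\end{align*}
Finally, $\E|\cV_r(w)|^2\leqslant\omega^2\|M\|_F^2+|z|^2\leqslant4\cI/J$ and $n\leqslant J$. Insert these bounds in (\ref{path}).
\end{proof}

Let $\Pi_E$ be the projection onto $E$. Let $K_h$ be the projection onto the span of $\Pi_Eh_1,\ldots,\Pi_Eh_k$, which has rank at most $k$.

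\begin{lem}\label{first}
Take any design and any estimator with maximal risk $R$. For every prior on admissible $v\in E$ with $\|v\|_\infty\leqslant\tau$, independent of $h$,
\[
R+\frac1n\geqslant c\,\E\frac1{1+k\tau^2+J\|K_hv\|^2}.
\]
It suffices that $R$ bound the risk at the parameters constructed above from these $v$.
\end{lem}

\begin{proof}
Use $\kappa=v/(2\tau)$, reveal $v$, and condition on $(h,v)$. For $u$ in the span of $1,h_1,\ldots,h_k$,
\[
b^\top T^*u=\langle\Pi_Eu,v\rangle\leqslant\|\Pi_Eu\|\,\|K_hv\|\leqslant|T^*u|\,\|K_hv\| ,
\]
because the coordinates of $T^*u$ with $j=0$ are those of $\Pi_Eu$. Hence $|Kb|\leqslant\|K_hv\|$. Also $\|KZ\|_F^2\leqslant4\tau^2(k+1)$.

The law of $(\cN,\mathbf Y)$ does not depend on $t$, and $\mathbf Y$ is independent of $w$ given $\cN$. By Lemma \ref{flow}, the data laws at $t$ and $t'$ satisfy $H^2\leqslant(t-t')^2\cI_0$, where $\cI_0=C(k\tau^2+J\|K_hv\|^2)$.

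Put $s=\epsilon/(2\sqrt{1+\cI_0})$. Apply Le Cam's bound to each pair $(t,t+s)$ and integrate over $t\in[-\epsilon,\epsilon-s]$. For $t$ uniform on $[-\epsilon,\epsilon]$, the Bayes risk is then at least $c/(1+\cI_0)$. Average over $(h,v)$ and use (\ref{reduce}).
\end{proof}

Revealing $v$ loses too much when the signal is weak. For that case we need a variant of the tensorization argument of \cite{AG}, combined with the multiplicativity of $\chi^2$-information used in \cite{AB}.

\begin{lem}\label{two}
Let $\xi$ be uniform on $\{-1,1\}^D$. Given $\xi$, let $U,Y_1,\ldots,Y_D$ be independent, with the law of $Y_a$ depending only on $\xi_a$. Let $\alpha_a$ be the squared Hellinger distance between the laws of $Y_a$ for $\xi_a=\pm1$. Let $\alpha_a'$ be the same quantity for $U$ given all other signs $\xi_{-a}$, averaged over $\xi_{-a}$. Then the mutual information satisfies
\[
I(U;Y_1,\ldots,Y_D)\leqslant\sum_a\alpha_a\alpha_a'.
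\]
\end{lem}

\begin{proof}
The chain rule and data processing give
\[
I(U;Y_1,\ldots,Y_D)\leqslant\sum_aI(U,Y_{<a};Y_a)\leqslant\sum_aI(U,\xi_{-a};Y_a)=\sum_aI(U;Y_a\mid\xi_{-a}).
\]
Fix $\xi_{-a}$. The density of $(U,Y_a)$ relative to the product of its marginals is $1+\E(\xi_a\mid U)\E(\xi_a\mid Y_a)$. Mutual information is at most the $\chi^2$-divergence, which here equals
\[
\E[\E(\xi_a\mid U)^2]\;\E[\E(\xi_a\mid Y_a)^2].
\]
Each factor has the form $\int(p_+-p_-)^2/\{2(p_++p_-)\}$, which is at most $\int(\sqrt{p_+}-\sqrt{p_-})^2$.
\end{proof}

\subsection{Proof of theorems and corollaries}

\begin{proof}[Proof of Theorem \ref{thm1}]
Lemmas \ref{hist} and \ref{ratio} with $u=e$ give risk at most $C\min(1,\rho)$ from $m\leqslant Cd$ fixed summaries. With Lemma \ref{known}, this proves i) and ii).

For iii), let $k\leqslant D/2$ and take a vertex of the polytope $\{\xi\in[-1,1]^D:\int hv_\xi=0\}$. At least $D-k$ of its coordinates are $\pm1$, so $v=v_\xi$ is admissible. For every $|t|\leqslant\epsilon$, the parameter $(1+tv,g_{t,v})$ has $f_1=1+v$, $f_0=1-v$ and $\mu=\int h$. Its case proportion is $(1+t)/2$.
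\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{Upper bound.} If $d>n$, Lemmas \ref{hist} and \ref{ratio} with $r=m$ and $\sigma^2\leqslant C/k$ give risk at most $C\min\{1,\rho(1+n/k)\}$.

Let $d\leqslant n$. If $k\geqslant m$, then $h$ spans the histogram space almost surely, and the risk is at most $C\min(1,\rho)$. If $k<m$, its span is a uniformly distributed subspace. Then $S=\|\Pi_\delta\Delta\|^2\mathcal B$, where $\mathcal B^{-1}=1+\chi^2_{m-k}/\chi^2_k$ with independent $\chi^2$ variables. For $k\geqslant5$,
\[
\E\mathcal B^{-1}=\frac{m-2}{k-2},\qquad \E\mathcal B^{-2}=\frac{(m-2)(m-4)}{(k-2)(k-4)},
\]
and Lemma \ref{ratio} gives risk at most $C\min(1,\rho d/k)$.

For $k\leqslant4$ the lemma gives the bound $C\,\E\min\{1,1/(nS)\}$. By Jensen's inequality in $\chi^2_{m-k}$, this is at most
\[
C\min\{1,1/(n\delta^2)\}+C\,\E\min(1,x/\chi_k^2),\qquad x=d/(n\delta^2).
\]
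The density of $\chi^2_k$ at $s$ is at most $Cs^{k/2-1}$. Integration shows that the last display is at most $C\Phi_k(x)$. Since $x\leqslant\rho d$, the upper bound follows.

\emph{Lower bound.} Take $\phi_a=W_a/\|W_a\|$, so that $D\leqslant J\leqslant C(n+d)$. By Lemma \ref{known}, additive terms $1/n$ can be absorbed into $R_k$. We will use $d/(n+d)\geqslant\min(d,n)/(2n)$.

\emph{Step 1.} Let $v=v_\xi$ with independent uniform signs. For each $h$,
\[
\E\|K_hv\|^2=\tau^2\sum_a\|K_hW_a\|^2\leqslant k\tau^2/D .
\]
Lemma \ref{first} and Jensen's inequality give
\begin{equation}\label{lb1}
R_k\geqslant\frac c{1+k\tau^2J/D}\geqslant c\min\Big\{1,\frac1{n\delta^2}\cdot\frac{\min(d,n)}k\Big\}.
\end{equation}

\emph{Step 2.} Keep the same prior, but do not reveal $\xi$. Use $\kappa=\frac12\sum_aW_a$ and $\zeta_a=2\tau\xi_a$. Then $T$ and $K$ do not depend on $\xi$, and $Z=\sum\xi_aZ_a$, $b=\sum\xi_ab_a$ are linear in $\xi$. Here $Z_a$ and $b_a$ involve only the coordinates with first index $a$. Since $\tr K\leqslant k+1$,
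\begin{equation}\label{trace}
\sum_a|Kb_a|^2\leqslant(k+1)\tau^2/D,\qquad\sum_a\|KZ_a\|_F^2\leqslant4(k+1)\tau^2 .
\end{equation}

Fix $h$ and compare $t$ with $-t$. The law of $(\cN,\mathbf Y)$ is free of $t$. The law of $(\cN,U)$ is the same under $t$ and $-t$, because $\theta$ depends on $(t,\xi)$ only through $t\xi$. Thus the law that keeps these two marginals and makes $U$ and $\mathbf Y$ independent given $\cN$ is common to both hypotheses. By Pinsker's inequality, the two data laws are within $\{2I(U;\mathbf Y\mid\cN)\}^{1/2}$ in total variation.

Given $\cN$, the signs are still uniform and independent of $w$. Lemma \ref{two} therefore applies conditionally, with $Y_a$ the labels in $Q_a$. Each point contributes at most $2-2\sqrt{1-\tau^2}\leqslant2\tau^2$ to $\alpha_a$, so $\alpha_a\leqslant2\tau^2\cN(Q_a)$. For $\alpha_a'$, use the second bound of Lemma \ref{flow} with $r=\xi_a\in[-1,1]$, $\dot A=tZ_a$ and $\dot b=tb_a$. Together with (\ref{trace}), this gives
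\[
I(U;\mathbf Y\mid\cN)\leqslant C\tau^2\,\frac nD\,t^2\sum_a\big(J|Kb_a|^2+\|KZ_a\|_F^2\big)\leqslant Ct^2\,\frac{k\delta^4n(n+d)}{d^2}.
\]
The bound is uniform in $h$. Choose $t^2=c\min[1,d^2/\{k\delta^4n(n+d)\}]$ with $c$ small. Le Cam's bound and (\ref{reduce}) yield
\begin{equation}\label{lb2}
R_k\geqslant c\min\Big\{1,\frac d{n^2\delta^4}\cdot\frac{\min(d,n)}k\Big\}.
\end{equation}
Lemma \ref{known}, (\ref{lb1}) and (\ref{lb2}) prove the theorem for $k\geqslant3$.

\emph{Step 3.} Let $k\leqslant2$. Divide the cubes into four equal groups, numbered $0$ to $3$. Let $u_i$ be the restriction of $v_\xi$ to group $i$, again with uniform signs. Put $v=\sum_{i=0}^kz_iu_i$, where $z$ is uniform on the unit sphere of $\mathbb R^{k+1}$. Every such $v$ is admissible.

By Markov's inequality, $\sum_i\|K_hu_i\|^2\leqslant4\tau^2/D$ with probability at least $1/2$ over $(h,\xi)$. The linear map $z\mapsto K_hv$ has rank at most $k$, so it vanishes at some unit vector $z^0$. On that event, $\|K_hv\|^2\leqslant4\tau^2|z-z^0|^2/D$. With $x'=D/(J\tau^2)$, Lemma \ref{first} gives
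\[
R_k\geqslant c\int_0^1\min(1,x'/r^2)\,r^{k-1}\,dr\geqslant c\,\Phi_k(x').
\]
Now $x'\geqslant c\min(1,x)$, where $x=d/(n\delta^2)$. If $x\geqslant1$, then $R_k\geqslant c$. If $x<1$, then $\rho\{1+\min(d,n)/k\}\leqslant4x$. In both cases the lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
For i), $\Delta\neq0$ by (\ref{Delta}), so $\langle\Delta,\Gamma\Delta\rangle>0$. With $r\leqslant3$, Lemma \ref{ratio} bounds the conditional risk by $C/(nS)$. Now apply Lemma \ref{gauss}.

For ii), Lemma \ref{known} gives $V_\ell\geqslant c$. Fix $\ell^*$, and let $\{\phi_a\}$ consist of the normalized functions $W_{\ell a}$ of all levels $\ell\leqslant\ell^*$. Then $J/n\to1$. Define
\[
k_\ell=\E\sum_a\|K_hW_{\ell a}\|^2/\|W_{\ell a}\|^2 .
\]
Orthogonality across levels gives $\sum_{\ell\leqslant\ell^*}k_\ell\leqslant k$. Let $R^{(\ell)}$ be the maximal risk on $\Theta(\delta_\ell)$. Apply Lemma \ref{first} with this common space $E$ and with uniform signs at level $\ell$. Jensen's inequality and $R^{(\ell)}\geqslant c/n$ give
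\[
\frac{d_\ell}{n\delta_\ell^2R^{(\ell)}}\leqslant C\,\frac{d_\ell(1+k)}{n\delta_\ell^2}+C\,\frac Jn\,k_\ell .
\]
Sum over $\ell\leqslant\ell^*$, take the lower limit as $n\to\infty$, and then let $\ell^*\to\infty$.

For iii), write $\Pi_\ell=\Pi_{\delta_\ell}$ and $\Pi_{-1}=0$. These projections are nested and have ranks at most $Cd_\ell$. Let the $h_i$ be independent centered Gaussian elements with covariance
\[
\Gamma=\sum_{\ell\geqslant0}\Big(\max_{j\geqslant\ell}\frac1{V_j^*}\Big)(\Pi_\ell-\Pi_{\ell-1}).
\]
Then $\|\Gamma\|_{\rm op}\leqslant1$ and $\Gamma\succeq\Pi_\ell/V_\ell^*$. Bounding the maximum by a sum gives $\tr\Gamma\leqslant\sum_j\tr\Pi_j/V_j^*\leqslant Ck$. By Lemma \ref{hist}, $\langle\Delta,\Gamma\Delta\rangle\geqslant c\delta_\ell^2/V_\ell^*$ on $\Theta(\delta_\ell)$. Since $\min(1,y^2)\leqslant y^{5/4}$, Lemmas \ref{ratio} and \ref{gauss} give
\[
\E(\hat P_1-P_1)^2\leqslant\frac Cn\E S^{-1}+Ck^{5/8}n^{-5/4}\E S^{-5/4}\leqslant\frac{CV_\ell^*}{n\delta_\ell^2}+O(n^{-5/4}),
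\]
uniformly on $\Theta(\delta_\ell)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Toss $\min(n_0,n_1)$ fair coins, and for each take an unused case or control accordingly. This gives an i.i.d.\ regression sample with regression function $\eta=\psi(g-\logit P_1)\in\mathcal W_C^\beta$. Its covariate density is bounded above and below.

For responses in $[0,1]$ and any $r$-dimensional linear space, the estimator of \cite{FW} has expected squared prediction error within $Cr/n$ of the best member of the space, for every covariate law. Use piecewise polynomials of degree $\beta-1$ on about $n^{p/(2\beta+p)}$ cubes. Then $\E\|\hat\eta-\eta\|^2\leqslant Cn^{-2\beta/(2\beta+p)}$. The logit is Lipschitz on the truncated ranges, so the upper bound follows.

For the lower bound, let $\hat g$ have maximal risk $R$ and truncate it to $[-B,B]$. We have $P_1/(1-P_1)=\E\{e^{g(X)}\mid Y=0\}$. Averaging $e^{\hat g}$ over $n$ new controls thus gives an estimator of $P_1$ with risk at most $C(R+1/n)$. The lower bound of Theorem \ref{thm2} at sample size $2n$ yields $R+1/n\geqslant cR_k$.

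Finally, take $f=1$ and $g=g_{0,v}$ with $v=\tau_0\sum_aW_{0a}+\tau_\ell\sum_a\xi_aW_{\ell a}$, where $\ell\geqslant1$ and the $\xi_a$ are signs. These $v$ are admissible, and they all give the same $\mu$. Changing one sign changes the data law by $H^2\leqslant Cn\tau_\ell^2/D_\ell$. Take the first $\ell$ for which this bound is at most $1/4$. Assouad's lemma \cite[Theorem 2.12]{Tsy} gives $R\geqslant c\tau_\ell^2\geqslant cn^{-2\beta/(2\beta+p)}$, which also absorbs the term $1/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
The upper bound is contained in Theorem \ref{thm2}. For the lower bound, take $\phi_a(x)=\sqrt2\cos(2\pi a^\top x)$ for $a\in\{1,\ldots,2^{\ell+2}\}^p$, with $\ell$ the level attached to $\delta$. Then $J\leqslant n+2D^2\leqslant Cn$. Let $v=\tau\phi_a/\sqrt2$ with $a$ uniform. This $v$ is admissible, and $g_{t,v}$ and $g^*_{t,v}$ depend on $x$ only through $a^\top x$. The first paragraph of the proof of Lemma \ref{known} shows that the risk on the subclass is at least $c/n$. Since $\E\|K_hv\|^2\leqslant k\tau^2/D$, Lemma \ref{first} gives risk at least $c/(1+kn\delta^2/d)\geqslant cd/(2kn\delta^2)$.
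\end{proof}

\end{document}
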